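# A Short Convergence Proof for a Second Degree Method for Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Hettlich and Rundell that their predictor–corrector scheme, stopped by the discrepancy principle, is a regularisation method in Hilbert spaces. The setting is theirs: a local nonlinearity condition, bounded first and second derivatives, a close starting guess and suitably large parameters. A single two-sided estimate for one iteration step yields both the monotonicity of the error and the strong convergence. It also relaxes the bounds on the starting guess and the stopping parameter. Convergence for vanishing noise uses continuity of the second derivative, which is tacit in the original proof. An example shows that this assumption cannot be dropped.

**Keywords:** Nonlinear ill-posed problems, iterative regularisation, Halley's method, discrepancy principle

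**AMS subject classification:** 47J06, 65J15, 65J20

## 1 Introduction

Many inverse problems take the form of an equation

$$F(x)=g, \tag{1.1}$$

in which $F:U\subseteq X\to Y$ is a nonlinear map between Hilbert spaces and only data $g^\delta$ with $\|g^\delta-g\|\le\delta$ are available. Hettlich and Rundell [4] proposed an iteration for (1.1) in which a regularised Newton step serves as a predictor and a second regularised linear equation, containing $F''$, serves as a corrector. Their main result [4, Theorem 2.2] assumes a condition on the Taylor remainder, bounded derivatives, a close starting guess and suitable parameters. It states that the iterates for exact data converge to a solution, and that the stopped iterates for noisy data approach the same solution as $\delta\to0$.

The proof in [4] follows the analysis of the Landweber iteration by Hanke, Neubauer and Scherzer [3] and of the Levenberg–Marquardt scheme by Hanke [2]. It has three stages. First, the distance to a solution is shown to decrease. Second, a separate argument gives the Cauchy property: one selects an iterate of least residual between two given iterates, splits the difference there, and estimates the scalar products which arise on either side. Third, bounded and unbounded stopping indices are treated as separate cases.

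This is the simplest approach to the theorem that we know from the literature, and it remains in use for related methods, see [8, Theorem 3.7] and [1, Theorems 3.7 and 3.11]. Kindermann [7] argues differently for the gradient method, using monotonicity of the residuals. Kaltenbacher [6] obtains rates under a source condition for a different second degree scheme.

We will show that the second stage needs no estimate of its own. The change of $\|z-x_n\|^2$ in one step is bounded from both sides for *any* point $z$ of the ball containing the iterates. If $z$ is a solution, the lower bound gives monotonicity. If $z$ is a later iterate $x_N$, the upper bound telescopes to a bound for $\|x_N-x_n\|^2$ itself. The iterate of least residual and the sums of scalar products thus disappear. The case distinction of the third stage disappears as well, once we consider the *first* exact iterate which is close to the limit.

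Some ingredients are borrowed. The identity behind our estimate is the familiar three point identity of a Tikhonov step. An equivalent form is [8, Lemma 2.3], where it is applied to solutions $z$. Passing to the limit along indices at which a square summable sequence is particularly small is an idea of Jones [5] from projection pursuit. That the noisy iteration cannot stop early while the exact residual is nonzero is also used in [1, Lemma 3.9]. No result of these papers is assumed below.

Section 2 contains the theorem and its complete proof. Two consequences of the argument are noted in section 3. The appendix, which is not needed for the proof, shows that the assertion on vanishing noise can fail if $F''$ is bounded but not continuous.

## 2 Convergence of the second degree method

Let $F$ be twice Fréchet differentiable on $U$ and fix $\alpha_1,\alpha_2>0$. For $x\in U$ with residual $r=g^\delta-F(x)$, the predictor and the corrected linearisation are

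$$\tilde h=(F'[x]^*F'[x]+\alpha_1I)^{-1}F'[x]^*r,\qquad T=F'[x]+\tfrac12F''[x](\tilde h,\cdot\,). \tag{2.1}$$

One step of the method leads from $x$ to $x^+=x+h$, where

$$(T^*T+\alpha_2I)\,h=T^*r. \tag{2.2}$$

We write $x_n^\delta$ and $r_n^\delta$ for the iterates starting at $x_0$ and their residuals, and omit the superscript for exact data. For $\delta>0$ the iteration ends at an index $n=n(\delta)$ with

$$\|r_n^\delta\|\le\tau\delta\le\|r_j^\delta\|\qquad\text{for } 0\le j<n. \tag{2.3}$$

As in [4], the nonlinearity is restricted by

$$\|F(y)-F(x)-F'[x](y-x)\|\le C\,\|y-x\|\,\|F(y)-F(x)\|,\qquad x,y\in U. \tag{2.4}$$

**Theorem 2.1** *Let $F$ satisfy (2.4) and $\|F'\|\le C'$, $\|F''\|\le C''$ on $U$. Let $F(\hat x)=g$, put $R_0=\|x_0-\hat x\|$, and suppose $B=\{x:\|x-\hat x\|\le R_0\}\subseteq U$. With*

$$\kappa=\frac{C'C''}{2\alpha_1},\qquad K=C+\kappa,\qquad M=C'+\kappa\Big(\sup_{x\in B}\|g-F(x)\|+\delta\Big),$$

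*assume for some $0<\rho<1$ that*

$$KR_0<\sqrt\rho\qquad\text{and}\qquad\alpha_2>\frac{\rho}{1-\rho}\,M^2. \tag{2.5}$$

a) *For exact data the sequence $x_n$ is well defined and converges to a solution $x^*$ of (1.1).*

b) *If $\delta>0$, $\|g^\delta-g\|\le\delta$ and*

$$\tau>\frac{1+CR_0}{\sqrt\rho-KR_0}, \tag{2.6}$$

*then the iteration is well defined up to a finite index $n(\delta)$ satisfying (2.3). If $F''$ is continuous, then $x^\delta_{n(\delta)}\to x^*$ as $\delta\to0$.*

In b) the parameters remain fixed; note that (2.5) persists when $\delta$ decreases. The hypotheses in [4] have $\rho$ in place of $\sqrt\rho$ in (2.5) and (2.6), and so they imply ours. Continuity of $F''$ is not listed in [4, Theorem 2.2]. It enters there through the continuous dependence of the iterates on the data, and by the appendix that theorem would be false without it.

The proof rests on the following estimate, in which $z$ need not be a solution.

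**Lemma 2.2** *Under the assumptions of the theorem let $x,z\in B$, $r=g^\delta-F(x)$ and*

$$\omega=K\|z-x\|\,\|r\|+\big(1+C\|z-x\|\big)\,\|g^\delta-F(z)\|.$$

*Then*

$$\rho\|r\|^2-\omega^2\;\le\;\alpha_2\big(\|z-x\|^2-\|z-x^+\|^2\big)\;\le\;3\|r\|^2+\omega^2. \tag{2.7}$$

**Proof:** Since $\|\tilde h\|\le C'\|r\|/\alpha_1$, we have

$$\|T-F'[x]\|\le\kappa\|r\|, \tag{2.8}$$

and in particular $\|T\|\le M$. Put $w=T(z-x)-r$, so that

$$w=(T-F'[x])(z-x)-\big(F(z)-F(x)-F'[x](z-x)\big)-\big(g^\delta-F(z)\big).$$

Then (2.8), (2.4) and $\|F(z)-F(x)\|\le\|r\|+\|g^\delta-F(z)\|$ give $\|w\|\le\omega$.

With $p=r-Th$, equation (2.2) reads $\alpha_2h=T^*p$, whence $p=\alpha_2(TT^*+\alpha_2I)^{-1}r$. By (2.5) the self-adjoint operator acting on $r$ has its spectrum in $[\rho,1]$. Therefore $\|p\|\le\|r\|$ and $\rho\|r\|^2\le(p,r)\le\|r\|^2$, where $(\cdot,\cdot)$ denotes the real part of the scalar product. Now

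$$\begin{aligned}
\alpha_2\big(\|z-x\|^2-\|z-x^+\|^2\big)&=\big(T^*p,\;2(z-x)-h\big)=(p,\;r+p+2w)\\
&=(p,r)+\|p+w\|^2-\|w\|^2,
\end{aligned}$$

and (2.7) follows from $0\le\|p+w\|^2\le2\|r\|^2+2\|w\|^2$. $\square$

We apply the lemma three times: with $z=\hat x$ to bound the residuals, with $z=x_N$ to obtain convergence, and with $z=x^*$ to keep the noisy iterates near the limit.

**Proof of Theorem 2.1.** We may assume $R_0>0$, since otherwise $x_n=\hat x$ for all $n$ and $n(\delta)=0$. Fix $\tau$ as in (2.6), also in case a). Then $\theta=KR_0+(1+CR_0)/\tau<\sqrt\rho$, and so $c=(\rho-\theta^2)/\alpha_2$ is positive.

Let $z\in B$ be a solution of (1.1), and let $x\in B$ satisfy $\|z-x\|\le R_0$ and $\|r\|\ge\tau\delta$. Then $\omega\le\theta\|r\|$, and the lower bound in (2.7) gives

$$\|z-x^+\|^2\le\|z-x\|^2-c\,\|r\|^2. \tag{2.9}$$

Take $z=\hat x$. By induction, as long as $\|r_j^\delta\|\ge\tau\delta$ for all $j<n$, the iterate $x_n^\delta$ is defined and lies in $B$, and

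$$n\,\tau^2\delta^2\le\sum_{j=0}^{n-1}\|r_j^\delta\|^2\le R_0^2/c. \tag{2.10}$$

a) For $\delta=0$ this holds for every $n$. Thus all $x_n$ lie in $B$, and the tails $\sigma_n=\sum_{j\ge n}\|r_j\|^2$ are finite and tend to zero.

Apply the lemma to $x=x_j$ and $z=x_N$. Since $\|x_N-x_j\|\le2R_0$ and $CR_0\le KR_0<1$, we have

$$\omega^2\le(2\|r_j\|+3\|r_N\|)^2\le13\,(\|r_j\|^2+\|r_N\|^2).$$

Summing the upper bound in (2.7) over $j=n,\dots,N-1$ yields

$$\alpha_2\|x_N-x_n\|^2\le16\,\big(\sigma_n+N\|r_N\|^2\big),\qquad n\le N. \tag{2.11}$$

By the triangle inequality, $\alpha_2\|x_m-x_n\|^2\le64\,(\sigma_n+N\|r_N\|^2)$ whenever $n\le m\le N$. But $\liminf_{N\to\infty}N\|r_N\|^2=0$, because $\sum\|r_N\|^2$ converges while $\sum1/N$ diverges. Hence $\alpha_2\|x_m-x_n\|^2\le64\,\sigma_n$, and $x_n$ is a Cauchy sequence. Its limit $x^*\in B$ solves (1.1), since $r_n\to0$.

b) For $\delta>0$, inequality (2.10) shows that a finite $n(\delta)$ exists. Given $0<\epsilon\le R_0$, let $m$ be the first index with $\|x_m-x^*\|<\epsilon$. Then $r_j\ne0$ for $j<m$, because $r_j=0$ would imply $x_j=x_{j+1}=\dots=x^*$.

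We claim for $j=0,\dots,m$ that $n(\delta)\ge j$ for small $\delta$ and that $x_j^\delta\to x_j$ as $\delta\to0$. This is trivial for $j=0$. If it holds for some $j<m$, then $\|r_j^\delta\|\to\|r_j\|>0$, so for small $\delta$ the iteration does not stop at $j$. Moreover $x_{j+1}^\delta\to x_{j+1}$, since for continuous $F''$ the step (2.1), (2.2) is a continuous function of $(x,g^\delta)$. This proves the claim.

For small $\delta$ we thus have $n(\delta)\ge m$ and $\|x_m^\delta-x^*\|<\epsilon\le R_0$. Inequality (2.9) with $z=x^*$ then applies successively to each remaining step, and we conclude $\|x_{n(\delta)}^\delta-x^*\|<\epsilon$. $\square$

## 3 Some consequences of the basic estimate

For exact data the two sides of (2.7) determine the error up to constant factors.

**Corollary 3.1** *In the situation of Theorem 2.1 a), with $c$ as in its proof,*

$$c\sum_{j\ge n}\|g-F(x_j)\|^2\;\le\;\|x_n-x^*\|^2\;\le\;\frac{16}{\alpha_2}\sum_{j\ge n}\|g-F(x_j)\|^2.$$

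*The upper bound holds for all $n$, and the lower bound as soon as $\|x_n-x^*\|\le R_0$.*

**Proof:** For the upper bound take the lower limit as $N\to\infty$ in (2.11). For the lower bound sum (2.9) with $z=x^*$. $\square$

The predictor entered the proof only through (2.8) and, in the last part, through the continuous dependence of $T$ on $(x,g^\delta)$. Theorem 2.1 therefore holds for any choice of $T$ with these two properties, $\kappa$ being the constant in (2.8). The choice $T=F'[x]$, $\kappa=0$ gives the Levenberg–Marquardt scheme with a constant parameter. For continuous $F''$, the Landweber predictor $\tilde h=\mu F'[x]^*r$, $\mu>0$, suggested in [4, section 7], is covered with $\kappa=\mu C'C''/2$.

## Appendix: Continuity of the second derivative

We construct a map which satisfies (2.4) and has bounded first and second derivatives, but for which $x^\delta_{n(\delta)}$ does not converge to $x^*$. Conditions (2.5) and (2.6) will hold even with $\rho$ in place of $\sqrt\rho$.

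Let $Y=\mathbb R$ and $U=\{x=(s,t)\in\mathbb R^2:|x|<2\}$. Choose functions $a,b$ on $\mathbb R$ which vanish outside $[0.4,0.6]$. Let $a$ be smooth and equal to $1$ near $\frac12$. Let $b$ be smooth except at $\frac12$, with $b(\frac12)=0$ and $b(\frac12+v)=v^4\sin(1/v)$ for small $v\neq0$. Then $b''$ exists everywhere and is bounded, $b'(\frac12)=b''(\frac12)=0$, and

$$b''(\tfrac12+v)=-\sin(1/v)+O(|v|). \tag{A.1}$$

For small $\eta>0$ the equation $t=u+\eta s\,a(u)$ defines a smooth function $u(x)$ on $U$, with $\nabla u=(-\eta a(u),1)/(1+\eta s\,a'(u))$. We put

$$F(x)=\varphi(u(x)),\qquad\varphi(u)=u+\eta\,b(u).$$

This map is twice Fréchet differentiable with $C'=1+O(\eta)$ and $C''=O(\eta)$, and $F(s,t)=t$ for $t\notin[0.4,0.6]$.

To verify (2.4) let $y=(\bar s,\bar t)$, $u=u(x)$ and $\bar u=u(y)$. The defining equation gives

$$\bar u-u-\nabla u(x)\cdot(y-x)=\eta\,\frac{(s-\bar s)\,a'(u)(\bar u-u)-\bar s\,\big(a(\bar u)-a(u)-a'(u)(\bar u-u)\big)}{1+\eta s\,a'(u)}.$$

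Since $|\bar u-u|=O(|y-x|)$, this expression is $O(\eta\,|y-x|\,|\bar u-u|)$, and so is $\varphi(\bar u)-\varphi(u)-\varphi'(u)(\bar u-u)$. The Taylor remainder of $F$ is $\varphi'(u)$ times the first expression plus the second. As $|\bar u-u|\le2|F(y)-F(x)|$ for small $\eta$, condition (2.4) holds with $C=O(\eta)$.

Now take $g=0$, $\hat x=0$, $x_0=(0,1)$, $g^\delta=\delta\le1$, $\alpha_1=\alpha_2=1$, $\rho=\frac13$ and $\tau=4$. Then $R_0=1$, $K=O(\eta)$ and $M=1+O(\eta)$. The conditions on the parameters therefore hold for a sufficiently small $\eta$, which we fix.

The first step leads to $x_1^\delta=(0,\frac{1+\delta}2)$. Near $(0,\frac12)$ we have $u(x)=\nu\cdot x$ with $\nu=(-\eta,1)$. For exact data the second step thus uses $r=-\frac12$ and $T=\nu^\top$. On the other hand, let $\delta\to0$ along a sequence with $\sin(2/\delta)=1$. By (A.1) the quantities in the second step satisfy

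$$r\to-\frac12,\qquad\tilde h\to-\frac{\nu}{2(1+|\nu|^2)},\qquad T\to\lambda\nu^\top,\quad\text{where }\lambda=1+\frac{\eta|\nu|^2}{4(1+|\nu|^2)}>1.$$

With $q(\xi)=\xi/(2+2\xi^2|\nu|^2)$ we obtain

$$x_2=\big(\eta q(1),\,\tfrac12-q(1)\big),\qquad x_2^\delta\to\big(\eta q(\lambda),\,\tfrac12-q(\lambda)\big).$$

Here $q(\lambda)<q(1)$, since $|\nu|>1$. The second components equal $\frac14+O(\eta)$, so both points lie in the region $t<0.4$. In this region each further step leaves $s$ unchanged and replaces $t$ by $(t+\delta)/2$, which for small $\delta$ stays in the region. Hence $x^*=(\eta q(1),0)$.

Finally, $n(\delta)\ge2$ for small $\delta$, because $|r_0^\delta|\to1$ and $|r_1^\delta|\to\frac12$. Along our sequence the first component of $x^\delta_{n(\delta)}$ therefore tends to $\eta q(\lambda)\ne\eta q(1)$, and $x^\delta_{n(\delta)}$ does not converge to $x^*$.

## References

[1] J. GAO, X. LU AND L. TIAN, *Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems,* arXiv:2611.33677 (2026).

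[2] M. HANKE, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems,* Inverse Problems **13** (1997), pp. 79–95.

[3] M. HANKE, A. NEUBAUER AND O. SCHERZER, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems,* Numer. Math. **72** (1995), pp. 21–37.

[4] F. HETTLICH AND W. RUNDELL, *A second degree method for nonlinear inverse problems,* SIAM J. Numer. Anal. **37** (2000), pp. 587–620. Statements and numbering are quoted from the preprint of November 17, 1998.

[5] L.K. JONES, *On a conjecture of Huber concerning the convergence of projection pursuit regression,* Ann. Statist. **15** (1987), pp. 880–882.

[6] B. KALTENBACHER, *A convergence rates result for an iteratively regularized Gauss–Newton–Halley method in Banach space,* arXiv:1409.5655 (2014).

[7] S. KINDERMANN, *Convergence of the gradient method for ill-posed problems,* arXiv:1606.00274 (2016).

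[8] A. LEITÃO, F. MARGOTTI AND B.F. SVAITER, *Range-relaxed criteria for choosing the Lagrange multipliers in the Levenberg–Marquardt method,* arXiv:2011.05890 (2020).
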